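\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\FOET}{\mathcal{FOET}}
\newcommand{\pe}{\mathrel{+}=}
\begin{document}

\title{Narrow Join-Chain Networks:\\ The Depth Cost of a Small Skip Connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The join-chain network of Zhang, Chen and Chen evaluates a tree-structured predicate of height $L$ with $H$ leaves in $L$ layers, but its skip connection may carry $\Omega(H)$ intermediate results per token. We study how far this memory can be reduced, and at what cost in depth. Our networks are deterministic, have no positional encodings, read each relation only in its given direction, and must be correct on every finite domain. Inputs are read-only and are not counted as memory. For the complete $k$-ary tree with $k\ge3$ and a different relation on each edge, we prove that $b$ bits per token force at least $(L/(C_kb))^{(1-2/k)L}$ layers, for any number of heads and any aggregation function. Conversely, one Boolean join per layer and $\log_2\log_2H+O(1)$ bits express every tree-structured predicate. On the ternary tree, the optimal depth is $(L/b)^{\Theta(L)}$ for $\log_2(L+1)+8\le b\le cL$, where $c>0$ is a constant. Thus polynomial depth takes $\Theta(\log H)$ bits, and exponentially fewer bits suffice at depth $H^{\Theta(\log\log H)}$.
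\end{abstract}

\section{Introduction}

A neural network that evaluates a logical rule has to keep its partial results somewhere. Zhang, Chen and Chen \cite{zcc} interpret an attention head as the \emph{join} $\exists y\,(W(x,y)\wedge P(y))$, and the skip connection as the place where results wait until they are needed. They show that $L$ layers of $H$ heads express every tree-structured predicate of height $L$ with $H$ leaves. Their theorem does not measure the skip connection, and on a complete ternary tree their first layer already produces $H/3$ predicates. The translation of modal formulas into graph neural networks by Barcel\'o et al.\ \cite{barcelo} likewise uses a coordinate for every subformula. It is natural to ask how much of this memory is necessary.

Earlier work suggests two conflicting answers. Register allocation \cite{ershov,sethi} gives $O(\log H)$ bits per token, and the pebble game \cite{ph} shows that this is optimal if results are stored separately and whole. However, Barrington \cite{barrington} and Ben-Or and Cleve \cite{bc} evaluate formulas in polynomially many steps with a constant number of registers, by storing results on top of one another. Related methods beat pebbling for tree evaluation \cite{cm,hpr}. A lower bound for networks must therefore allow arbitrary encodings. The depth--width bounds of Loukas \cite{loukas} do so, but they grow with the input graph and do not apply to predicates that a fixed network evaluates on all domains. For sequential query evaluation, recent work gives space-saving algorithms and conjectures a space--time lower bound \cite{sumproduct}.

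We show that neither answer is right for joins. Memory can be reduced exponentially below the pebbling bound, but any asymptotic saving costs superpolynomial depth on complete ternary trees. The upper and lower bounds agree up to a constant factor in the exponent. The upper bound uses one Boolean join per layer. The lower bound is unconditional for the deterministic networks without positional encodings defined below, which may use softmax heads, exact counting and arbitrary feed-forward maps. We know of no earlier lower bound for such networks that is superpolynomial in the size of a tree-structured predicate.

\section{Narrow Join-Chain Network}

A small example shows where the memory goes. Write $J_iP$ for the predicate $x\mapsto\exists y\,(W_i(x,y)\wedge P(y))$, and consider
\[
P=J_1U_1\wedge J_2\,(J_3U_3\wedge J_4U_4).
\]
\begin{itemize}
\item \textbf{Step 1}: Compute and store $\alpha=J_1U_1$.
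\item \textbf{Step 2}: Compute and store $\beta=J_3U_3$.
\item \textbf{Step 3}: Form $\beta\wedge J_4U_4$, apply $J_2$, and combine the result with $\alpha$.
\end{itemize}
Every token is both a possible root and a possible witness for another token, so it stores both bits. We could instead compute $\beta$ first for the tokens with $\alpha=0$, and later for those with $\alpha=1$. Since $J_2$ distributes over disjunction, the two results can be combined. The inner branch is evaluated twice, but the pair $(\alpha,\beta)$ has only three values at a time. Our upper bound applies this saving recursively.

\begin{definition}[Predicates, after \cite{zcc}]
In a rooted tree, give each node $v$ a conjunction $U_v$ of input unary predicates and each nonroot node $c$ a binary predicate $W_c$. With $\ch(v)$ denoting the children of $v$, put
\[
P_v=U_v\wedge\bigwedge_{c\in\ch(v)}J_cP_c .
\]
The tree defines $P_{\rm root}$. The class $\FOET_{L,H}$ consists of the disjunctions of such predicates whose trees have height at most $L$ and at most $H$ leaves in total. The predicate $T_{k,L}$ is defined by the complete $k$-ary tree of height $L$, with all $U_v$ true and all symbols $W_c$ distinct.
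\end{definition}

Let $u(x)$ list the input unary predicates at a token $x$, and let $\omega(x,y)$ list the values $W(x,y)$ of the input binary predicates.

\begin{definition}[Networks]
A network with \emph{memory} $b\ge1$ and \emph{depth} $D$ has states $s_t(x)\in\{0,1\}^b$, where $s_0(x)=0$ and
\[
s_{t+1}(x)=F_t\bigl(u(x),s_t(x),\mathcal M_t(x)\bigr).
\]
Here $F_t$ is an arbitrary function, and $\mathcal M_t(x)$ is the multiset of triples $(u(y),\omega(x,y),s_t(y))$ over all tokens $y$. The network \emph{expresses} $P$ if the first bit of $s_D(x)$ is $P(x)$ at every token of every finite structure.

A \emph{Boolean network with $h$ joins per layer} is the special case in which $F_t$ depends only on $u(x)$, $s_t(x)$ and $h$ bits of the form $\exists y\,(W(x,y)\wedge V(u(y),s_t(y)))$. Each $W$ is an input relation and each $V$ is a Boolean function.
\end{definition}

The general model includes the product $\mathbf{AV}$ with $\mathbf A$ the matrix of an input relation, which is the union-bound form of the join in \cite{zcc}. It also includes any number of softmax heads whose scores depend on the two states, the two unary inputs and $\omega(x,y)$. Precision within a layer is unlimited. Only what passes to the next layer is bounded.

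\section{Logical Expressiveness}

All proofs are in the appendix. Our main result is the following.

\begin{theorem}\label{lower}
Let $k\ge3$, $L\ge1$ and $C_k=1728\,k\,2^k$. Every network with memory $b$ that expresses $T_{k,L}$ has depth
\begin{equation}\label{bound}
D\ge\Bigl(\frac{L}{C_k\,b}\Bigr)^{(1-2/k)L}.
\end{equation}
\end{theorem}

For the converse, let $L\ge1$ and $H\ge3$, and put
\[
r=\min\{L,\;2\lceil\log_2H\rceil\}.
\]

\begin{theorem}\label{upper}
For every integer $K\ge1$, every predicate in $\FOET_{L,H}$ is expressed by a Boolean network with one join per layer, depth $O(HLK^r)$, and memory at most
\[
\log_2(K+1)+5r/K+3 .
\]
\end{theorem}

For $2\log_2(L+1)+10\le b\le L$, the choice $K=\lceil10L/b\rceil$ expresses $T_{k,L}$ in depth $(O(kL/b))^L$. So the coefficient $1-2/k$ in \eqref{bound} cannot be raised above $1$. For the whole class we obtain the following.

\begin{corollary}\label{tight}
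There is a constant $c>0$ such that, whenever $\log_2(r+1)+8\le b\le cr$, the optimal depth $D^*$ at memory $b$, in the worst case over vocabularies and predicates in $\FOET_{L,H}$, satisfies
\[
(r/b)^{\Omega(r)}\le D^*\le HL\,(r/b)^{O(r)} .
\]
This holds both for general networks and for Boolean networks with one join per layer.
\end{corollary}

Theorem \ref{lower} treats the relations as inputs. In \cite{zcc} they are assumed to be functions of the unary inputs, which a network might exploit in other ways. For Boolean networks the bound survives this assumption.

\begin{theorem}\label{assume}
For all $k\ge3$ and $L,b,h\ge1$, there are a finite unary vocabulary and functions $f_c$ with the following property. If a Boolean network with memory $b$ and $h$ joins per layer evaluates $T_{k,L}$ on all finite structures with $W_c(x,y)=f_c(u(x),u(y))$, then its depth satisfies \eqref{bound}.
\end{theorem}

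To illustrate, take $T_{3,L}$, so that $H=3^L$. The construction of \cite{zcc} uses $\Theta(H)$ bits and $L$ layers. The classical choice $K=1$ uses $O(\log H)$ bits and $O(H\log H)$ layers. By \eqref{bound}, depth $H^a$ requires $b\ge L/(27^aC_3)$, so logarithmic memory is optimal at polynomial depth. The choice $K=L$ uses $\log_2\log_2H+O(1)$ bits, and at that memory the optimal depth is $H^{\Theta(\log\log H)}$.

\section{Rethink the Skip Connection as Working Memory}

The shape of the tree does not by itself explain Theorem \ref{lower}. Replace ``there is a $y$'' by ``there is an odd number of $y$''. The join $J$ becomes linear over $\mathbb F_2$, and it is still allowed in our general model. The method of \cite{bc,catalytic} now works with three bits $R_1,R_2,R_3$ per token. Suppose that we can add $f$, or $g$, to any one bit while restoring the others. Running
\[
R_1\pe JR_2,\qquad R_2\pe f
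\]
twice adds $Jf$ to $R_1$. Running
\[
R_1\pe R_2R_3,\ \ R_2\pe f,\ \ R_1\pe R_2R_3,\ \ R_3\pe g
\]
twice adds $fg$ to $R_1$. Both restore $R_2$ and $R_3$. For fixed $k$, the parity version of $T_{k,L}$ therefore has memory $3$ and depth $H^{O(1)}$.

The existential join differs because a witness can be hidden among non-witnesses. We give every token all possible non-witnesses as neighbours. A witness is then noticed only when its state is shared by no non-witness. A Ramsey argument makes this true even for layers that count exactly.

To show that it is itself a witness, a token must either have noticed all its own witnesses recently or remember one of them. A coding argument shows that a random token remembers at most $b$ witnesses on average, whatever the encoding. If $b$ is much smaller than $L$, most nodes on every path of the tree get little help from memory. Each of them produces witnesses more slowly than its children, by a power of $L/b$, and these factors multiply.

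\section{Discussion}

The results give a quantitative form to the reading of skip connections in \cite{zcc}. On these predicates, extra heads and stronger feed-forward maps cannot make up for a small skip connection. Extra depth can, at a superpolynomial price.

The lower bound concerns exact evaluation on all finite domains, and its hard structures are very large. It uses a different relation on every edge. It does not cover random features, positional encodings, or heads that also read the converse relation $W(y,x)$. The vocabulary in Theorem \ref{assume} is also very large. Finally, \eqref{bound} holds for every $b$, but we prove a matching upper bound only for $b\ge\log_2(r+1)+8$.

\section{Conclusion}

In the model studied here, tree-structured predicates with $H$ leaves need $\Theta(\log H)$ bits per token at polynomial depth in the worst case. About $\log_2\log_2H$ bits suffice at greater depth. Between these values we determine the optimal depth on complete ternary trees up to a constant factor in the exponent.

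\onecolumn
\appendix

\subsection{Proof of Theorem \ref{lower}}

Fix a network with memory $b$ and depth $D$ that expresses $T_{k,L}$. Set any unary inputs, and any relations other than the $W_c$, to false. Let $E$ be the set of nonroot nodes and let $\Sigma=\{0,1\}^b$. Time intervals are subsets of $\{0,\dots,D\}$.

\medskip\noindent\textbf{Step 1: Removing the effect of counting.}
We use the following case of the Graham--Rothschild theorem \cite{gr}. For all $j\le M$ and every finite number of colours, there is an $n$ with this property: for every colouring of the partitions of $\{1,\dots,n\}$ into $j$ nonempty parts, some partition into $M$ nonempty parts has all its $j$-part coarsenings of one colour.

\begin{lemma}\label{ramsey}
Let $f$ map the finite multisets over a finite alphabet $\Lambda$ to a finite set, and let $M\ge1$. There are positive integers $\mu_1,\dots,\mu_M$ with the following property. For a word $z\in\Lambda^M$, form the multiset that receives $\mu_i$ copies of $z_i$ for each $i$. The value of $f$ on it depends only on the list of distinct letters of $z$, in order of first appearance.
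\end{lemma}

\begin{IEEEproof}
List the parts $S_1,\dots,S_j$ of a partition in order of their least elements. Colour the partition by the function that sends $(e_1,\dots,e_j)\in\Lambda^j$ to the value of $f$ on the multiset with $|S_i|$ copies of $e_i$ for each $i$. The number of colours does not depend on $n$.

Apply the theorem for $j=1,\dots,M$ in turn, each time to the set of parts obtained before. If $n$ and the intermediate numbers of parts are large enough, we end with an $M$-part partition whose $j$-part coarsenings have one colour for each $j$. Let $\mu_i$ be the size of its $i$-th part. Given $z$, merge the parts that carry equal letters. The merged parts are ordered by the first appearances of their letters, which proves the lemma.
\end{IEEEproof}

\medskip\noindent\textbf{Step 2: The hard structure.}
A \emph{type} $x$ has a set $B(x)\subseteq E$ of present branches and, for every $c\in E$, a type $a_c(x)$, its potential witness. Call $x$ \emph{good for $v$} if $\ch(v)\subseteq B(x)$.

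Generation $X_0$ has one type for each subset of $E$. All its potential witnesses are the type in $X_0$ with $B=E$. Generation $X_{n+1}$ has one type for each choice of $B\subseteq E$ and $(a_c)_{c\in E}$, where $a_c\in X_n$ is good for $c$. Let $X$ be the disjoint union of $X_0,\dots,X_{D+1}$.

For each $y\in X$, create nonempty groups of tokens of type $y$, named $(y,\circ)$, $(y,c,0)$ and $(y,c,1)$ for $c\in E$. Order the groups so that the groups $(y,c,1)$ come last, sorted by $c$. Choose the group sizes by Lemma \ref{ramsey}, with $\Lambda=\{0,1\}^E\times\Sigma$ and with $f$ the list of all maps $F_t(\sigma,\cdot)$ for $t<D$ and $\sigma\in\Sigma$. The $W_c$-neighbours of a token of type $x$ are exactly
\begin{itemize}
\item the tokens in the groups $(y,c,0)$ with $y$ not good for $c$, and
\item if $c\in B(x)$, the tokens in the group $(a_c(x),c,1)$.
\end{itemize}
By induction from the leaves, $P_v$ holds at a token exactly when its type is good for $v$. Tokens of one type always have the same state, so we write $s_t(x)$ for types too.

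Call $x$ \emph{exposed for $v$ at time $t$} if every $y\in X$ with $s_t(y)=s_t(x)$ is good for $v$. This depends only on $v$, $t$ and $s_t(x)$, and it implies that $x$ is good for $v$. Put $z_{t,c}(x)=s_t(a_c(x))$ if $c\in B(x)$ and $a_c(x)$ is exposed for $c$ at time $t$. Otherwise put $z_{t,c}(x)=\bot$. Then there are functions $G_t$ with
\begin{equation}\label{recur}
s_{t+1}(x)=G_t\bigl(s_t(x),(z_{t,c}(x))_{c\in E}\bigr)\qquad\text{for all }x\in X.
\end{equation}
To see this, consider the word that lists, for each group, its relations from $x$ and its state. Let $e_c$ be the unit vector of $c$. The part of the word before the groups $(y,c,1)$ does not depend on $x$. It contains $(0,s_t(y))$ for every $y$, and $(e_c,s_t(y))$ for every $y$ that is not good for $c$. The new letters in the remaining part are therefore exactly the $(e_c,z_{t,c}(x))$ with $z_{t,c}(x)\ne\bot$, in order of $c$. Lemma \ref{ramsey} gives \eqref{recur}.

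Next let $\tau_t(x)=(B(x),s_0(x),\dots,s_t(x))$. \emph{For uniform $x\in X_n$, the law of $\tau_t(x)$ is the same for all $n$ with $t\le n\le D+1$.} This is clear for $t=0$. By \eqref{recur}, $\tau_{t+1}(x)$ is a fixed function of $B(x)$ and the $\tau_t(a_c(x))$. For $n\ge t+1$ these are independent, and $\tau_t(a_c(x))$ has the law of $\tau_t$ on $X_{n-1}$ conditioned on $\ch(c)\subseteq B$. The assertion follows by induction.

\medskip\noindent\textbf{Step 3: What a token can remember.}
From now on $x$ is uniform in $X_{D+1}$. Let $c$ be a child of $v$. Say that $x$ \emph{holds $c$ at time $t$} if, for some $t'\in[t,D]$, the type $x$ is exposed for $v$ at time $t'$, while $a_c(x)$ is not exposed for $c$ at any time in $[t,t')$. For an internal node $v$ and an interval $I$, define
\begin{align*}
w_v(I)&=\Pr[x\text{ is exposed for }v\text{ at some time in }I\mid x\text{ is good for }v],\\
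h_v(t)&=\Pr[x\text{ holds some child of }v\text{ at time }t\mid x\text{ is good for }v].
\end{align*}
Each $w_v$ is subadditive, and correctness of the network gives $w_{\rm root}([0,D])=1$. Moreover,
\begin{equation}\label{product}
w_v(\{t\})\le h_v(t),\qquad\text{and}\qquad
w_v(I)\le h_v(\min I)+\prod_{c\in\ch(v)}w_c(I)\quad\text{if $v$ has height at least }2 .
\end{equation}
The first inequality follows by taking $t'=t$. For the second, suppose that $x$ is exposed for $v$ during $I$ and holds no child of $v$ at time $\min I$. Then $a_c(x)$ is exposed for $c$ during $I$, for every child $c$. The types $a_c(x)$ are independent of each other and of $B(x)$. By the equality of laws in Step 2, these events have probabilities $w_c(I)$.

The next proof adapts the compression argument used to extract pebblings from computations with random oracles \cite{dnw}.

\begin{lemma}\label{code}
We have $\sum_vh_v(t)\le2^kb$ for every $t$, and $h_v(0)=0$ for every internal $v$.
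\end{lemma}

\begin{IEEEproof}
Fix $t$ and the potential witnesses $(a_c)$. The set $B=B(x)$ is still uniform. We describe a code for $B$ through its decoder, which knows the network, the structure and the $a_c$. The decoder first reads the $b$ bits of $s_t(x)$. For $i=t,\dots,D$ it then does the following.
\begin{enumerate}
\item For every $v$ for which the state $s_i(x)$ is exposed at time $i$, it records that $\ch(v)\subseteq B$.
\item For every unrecorded $c$ such that $a_c$ is exposed for $c$ at time $i$, it reads and records the bit $[c\in B]$.
\item If $i<D$, it computes $s_{i+1}(x)$ from \eqref{recur}. All the arguments are now known.
\end{enumerate}
Finally it reads the bits that are still unrecorded.

The decoder recovers $B$ and decides by itself when to stop, so the code is prefix-free. Its expected length is therefore at least $|E|$. If $x$ holds $c$ at time $t$, then $c$ is recorded by instruction 1 before it can be read. Thus the length is at most $b+|E|$ minus the number of held nodes, and the expected number of held nodes is at most $b$. Being good for an internal node has probability $2^{-k}$, which gives the first assertion. At $t=0$ the state need not be sent, which gives the second.
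\end{IEEEproof}

\medskip\noindent\textbf{Step 4: Slowdown along the tree.}
Put
\[
\varepsilon=\frac{k2^kb}{L},\qquad \theta=\frac{\varepsilon^{1/(k-1)}}{3},\qquad
\gamma=\frac{2\varepsilon}{\theta}=6\,\varepsilon^{(k-2)/(k-1)} .
\]
If $\varepsilon\ge1/1728$, then \eqref{bound} follows from $D\ge1$. So assume $\varepsilon<1/1728$. Then $\gamma\le6\sqrt\varepsilon<1$ and $2\varepsilon\le\theta\le1/3$.

Call an internal node $v$ \emph{loaded} at time $t$ if $h_v(t)>\varepsilon$. By Lemma \ref{code}, at most $L/k$ nodes are loaded at any time. A node of height $1$ is \emph{busy} if it is loaded. A higher node is busy if it is loaded or has at least two busy children. An internal node that is not busy is \emph{free}. Every busy node has a loaded node in its subtree.

Define rates $\rho_v(t)=1$ at height $1$. At greater heights, put
\[
m_v(t)=\max_{c\in\ch(v)}\rho_c(t),\qquad
\rho_v(t)=\begin{cases}\gamma\,m_v(t)&\text{if $v$ is free at time $t$},\\ 4\,m_v(t)&\text{if $v$ is busy at time $t$}.\end{cases}
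\]
For a set $I$ of times, $\rho_v(I)$ and $m_v(I)$ denote the sums over $I$.

\begin{lemma}\label{rate}
If $v$ is free at time $t$, then $w_v([t,t'])\le\theta+\rho_v((t,t'])$ for every $t'\in[t,D]$.
\end{lemma}

\begin{IEEEproof}
We use induction on the height. At height $1$, the case $t'=t$ follows from \eqref{product} and $\varepsilon\le\theta$. If $t'>t$, the right side is at least $1$.

Let $v$ be higher, and set $t_0=t$. Given $t_i$, let $t_{i+1}$ be the first time $s\in(t_i,t']$ at which $v$ is free and $m_v((t_i,s])>\theta$, if there is one. Let $t_p$ be the last time obtained. Then
\[
p\le m_v((t,t'])/\theta .
\]
The blocks $I_i=[t_i,t_{i+1})$ for $i<p$ and $I_p=[t_p,t']$ partition $[t,t']$. Let $\lambda_i$ be the sum of $m_v$ over the times in $I_i$ at which $v$ is busy. The last free time $s$ in $I_i$ satisfies $m_v((t_i,s])\le\theta$, so
\[
m_v(I_i\setminus\{t_i\})\le\theta+\lambda_i .
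\]
At time $t_i$, the node $v$ is not loaded and has at least $k-1$ free children. By induction, each of these has $w_c(I_i)\le2\theta+\lambda_i$. Hence \eqref{product} gives
\[
w_v(I_i)\le\varepsilon+\min\{1,2\theta+\lambda_i\}^{k-1}\le2\varepsilon+3\lambda_i .
\]
For the last inequality, the power is at most $(3\theta)^{k-1}=\varepsilon$ if $\lambda_i\le\theta$, and at most $3\lambda_i$ otherwise. Summing over the blocks and using $\gamma\le1$, we get
\[
w_v([t,t'])\le2\varepsilon+\gamma\,m_v((t,t'])+3\sum_i\lambda_i\le\theta+\rho_v((t,t']).
\]
This completes the induction.
\end{IEEEproof}

\medskip\noindent\textbf{Step 5: The root.}
Fix $t$, and follow children of maximum rate from the root down to height $1$. Then $\rho_{\rm root}(t)$ is a product of $L-1$ factors, one for each node of height at least $2$ on this path. Each busy node among these is loaded or has a busy child off the path. In the second case, the subtree of that child contains a loaded node. Different busy nodes give different loaded nodes in this way. So at least $L-1-L/k$ factors equal $\gamma$, and the others equal $4$. Since $1/\varepsilon\le L\le2^L$,
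\[
\rho_{\rm root}(t)\le6^{L-1}\varepsilon^{\frac{k-2}{k-1}(L-1-L/k)}
\le6^{L-1}\varepsilon^{(1-2/k)L-1}\le\tfrac16\,12^L\varepsilon^{(1-2/k)L}.
\]
The root is free at time $0$, by Lemma \ref{code}. Lemma \ref{rate} gives $1\le1/3+D\max_t\rho_{\rm root}(t)$. As $1-2/k\ge1/3$ and $1728=12^3$,
\[
D\ge12^{-L}\varepsilon^{-(1-2/k)L}\ge(1728\,\varepsilon)^{-(1-2/k)L},
\]
which is \eqref{bound}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{upper}}

\noindent\textbf{Storage.}
The state of a token consists of a scratch bit and one of $q$ \emph{classes}, where $q$ depends on the layer. Initially there are two classes, the values of an output bit that starts at $0$. To \emph{open} two bits on a set $C$ of classes, replace each class in $C$ by four classes. Only the tokens in $C$ have these bits. At other tokens they are read as $0$, and writes to them are ignored. To \emph{close} the bits, merge these classes again. Any operation within a token takes one layer.

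Each procedure below has a \emph{target bit} $R$ and changes no other previously opened bit. Pair up the classes that differ only in $R$. Distribute these pairs and the unpaired classes among $K$ \emph{pieces}, always adding to a smallest piece. Every piece has at most $q/K+2$ classes. Changing $R$ does not move a token to another piece. Thus the pieces form a fixed partition of the tokens throughout the call, and $R$ can be changed while bits are open on a piece. The pieces do not depend on the input.

Opening two bits on a piece gives $q'\le q+3(q/K+2)$ classes, that is, $q'+2K\le(1+3/K)(q+2K)$. If at most $r$ pairs of bits are open at once, then
\[
q\le2(K+1)e^{3r/K},\qquad\text{so}\qquad 1+\lceil\log_2q\rceil\le\log_2(K+1)+5r/K+3 .
\]
We give two evaluations, with at most $L$ and at most $2\lceil\log_2H\rceil$ nested loops over pieces. Each loop has one pair open at a time. Both evaluations treat the trees of the disjunction in turn and OR their values into the output bit. A final layer copies that bit to the first position.

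\medskip\noindent\textbf{Recursion on the height.}
The procedure $\mathrm{Join}(c,R)$ ORs $J_cP_c$ into $R$. If $c$ is a leaf, this is one join with value $U_c$. Otherwise it does the following for each piece.
\begin{enumerate}
\item Open bits $\alpha,\beta$ on the piece, and set $\alpha=U_c$.
\item For each child $c'$ of $c$, set $\beta=0$, call $\mathrm{Join}(c',\beta)$, and replace $\alpha$ by $\alpha\wedge\beta$.
\item OR $J_c\alpha$ into $R$, and close the two bits.
\end{enumerate}
After instruction 2, $\alpha$ equals $P_c$ on the piece and $0$ elsewhere. The procedure is correct because $J_c$ distributes over disjunction. At a root we use the same procedure with the identity in place of $J_c$. Only internal nodes start loops, so at most $L$ loops are nested.

\medskip\noindent\textbf{Recursion on the number of leaves.}
Here we balance the tree, in the manner of Brent \cite{brent}. A \emph{word} is a sequence of operators on unary predicates, applied from left to right. The operators are tests $S\mapsto S\wedge U_v$, joins $S\mapsto J_cS$, and filters $S\mapsto S\wedge J_cP_c$. All of them distribute over disjunction. The filter for $c$ has weight $\ell(c)$, the number of leaves in the subtree of $c$. Tests and joins have weight $0$.

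From a node $v$, repeatedly descend to a child with the most leaves. Reading this path upwards gives a word that maps true to $P_v$, with one filter for each branch off the path. Its total weight is $\ell(v)-1$, and each filter has weight at most $\ell(v)/2$. For a nonroot node $v$, let $\pi_v$ be this word followed by $J_v$.

The procedure $\mathrm{Add}(\pi,S,R)$ ORs $\pi(S)$ into $R$. Here $S$ is true or a conjunction of open bits other than $R$. If $\pi$ has weight $0$, copy $S$ to the scratch bit, apply the operators to it in turn, and OR the result into $R$. Otherwise split $\pi$ into a prefix $\pi'$, the filter for some $c$, and a suffix $\pi''$, where $\pi'$ and $\pi''$ each have at most half the weight. For each piece, open $\alpha=\beta=0$, run
\[
\mathrm{Add}(\pi',S,\alpha),\qquad\mathrm{Add}(\pi_c,\text{true},\beta),\qquad\mathrm{Add}(\pi'',\alpha\wedge\beta,R),
\]
and close the bits. The disjunction of $\alpha\wedge\beta$ over the pieces is $\pi'(S)\wedge J_cP_c$. Distributivity of $\pi''$ gives correctness. We start with the word of the root and with $S$ true.

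If a call has weight $n$, every call two levels below it has weight at most $n/2$. This is clear below $\pi'$ and $\pi''$. Below $\pi_c$ it holds because all three subcalls have weight at most $\ell(c)/2$. The initial weight is less than $H$, so at most $2\lceil\log_2H\rceil$ loops are nested.

\medskip\noindent\textbf{Depth.}
The trees have at most $H(L+1)$ nodes in total. If every loop ran once, either evaluation would use a constant number of layers per node. In the evaluation with at most $r$ nested loops, each instruction is repeated at most $K^r$ times. The depth is $O(HLK^r)$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{tight}}

If $b\ge2\log_2(r+1)+10$, use Theorem \ref{upper} with $K=\lceil10r/b\rceil\le r$. Both $\log_2(K+1)+3$ and $5r/K$ are at most $b/2$. Otherwise use $K=r$, which needs at most $\log_2(r+1)+8$ bits. In both cases $K\le(r/b)^{O(1)}$ when $c\le1/2$, and the upper bound follows.

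For the lower bound, let $L'=\min\{L,\lfloor\log_3H\rfloor\}$. Then $L'\ge r/9$ and $T_{3,L'}\in\FOET_{L,H}$. If $c\le(9C_3)^{-2}$, then $L'/(C_3b)\ge\sqrt{r/b}$, and Theorem \ref{lower} gives depth at least $(r/b)^{r/54}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{assume}}

Let $D\ge0$ be the largest integer strictly below the right side of \eqref{bound}. By padding with identity layers, it suffices to defeat networks of depth $D$.

\medskip\noindent\textbf{Networks that ignore the unary inputs.}
Let $\mathfrak A$ be the structure of Step 2 with two tokens in every group and with all loops deleted. It depends only on $k$, $L$ and $D$. Deleting loops changes neither the $P_v$ nor the run of a Boolean network that ignores unary inputs, because every token has a twin in its group.

For such a network, \eqref{recur} holds without Lemma \ref{ramsey}. Indeed, a join with $W_c$ depends only on the set of states of the $W_c$-neighbours. This set consists of the states of the types not good for $c$, together with $z_{t,c}(x)$ if it is not $\bot$. The rest of the proof of Theorem \ref{lower} uses only \eqref{recur} and correctness on this one structure. So every such network with memory $b$ and depth $D$ errs on $\mathfrak A$.

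\medskip\noindent\textbf{General case.}
Fixing a value of the unary inputs fixes the truth tables of all value functions and all state updates in the $D$ layers. Call this list of tables the \emph{colour} of that value. The number of possible colours is at most some $\kappa$ that depends only on $b$, $h$ and $D$.

Let $\mathfrak A^\kappa$ be the loop-free structure on sequences of $\kappa$ tokens of $\mathfrak A$, in which two distinct sequences are related as their first differing coordinates are. Every colouring of $\mathfrak A^\kappa$ with $\kappa$ colours contains an induced copy of $\mathfrak A$ of one colour. This standard fact follows by induction on $\kappa$, the case $\kappa=1$ being trivial. Group the sequences by their first coordinate. If every group contains the last colour, choose a sequence of that colour from each. Otherwise some group is a copy of $\mathfrak A^{\kappa-1}$ with at most $\kappa-1$ colours.

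Take enough unary predicates to give the elements of $\mathfrak A^\kappa$ distinct names. Let $f_c$ be the relation $W_c$ of $\mathfrak A^\kappa$ on these names, and $0$ elsewhere. These choices do not depend on the network. Given a network, use as input a copy of $\mathfrak A$ whose names all have one colour. On this input the network behaves like one that ignores the unary inputs, so it errs. \hfill$\blacksquare$

\end{document}
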